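\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}

\title{High dimensional reduction of matrix-variate Gaussian data\\ to independent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
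A sample of $n$ matrix normal observations of size $p\times q$ is often counted as $nq$ observations for the row covariance $\Sigma$ and $np$ observations for the column covariance $\Psi$, although neither the columns nor the rows are independent. We show that this count is literally correct when $\max(p/q,q/p)=o(n)$. In this regime, an explicit randomization of the maximum likelihood estimator produces two independent samples, consisting of $(1-o(1))nq$ i.i.d.\ $N(0,\Sigma)$ vectors and $(1-o(1))np$ i.i.d.\ $N(0,\Psi)$ vectors. The total variation error tends to zero uniformly over all positive definite $\Sigma$ and $\Psi$, normalized by $\det\Psi=1$. No sparsity or eigenvalue condition is needed. Every guarantee in probability for i.i.d.\ Gaussian data therefore carries over to matrix-variate data in this regime. We also show that the growth condition is necessary, and that the fraction of observations lost has the optimal order when $\max(p,q)$ exceeds a constant multiple of $n$. The main tool is a total variation version of free multiplicative deconvolution.
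\end{abstract}

\section{Introduction}

Measurements indexed by two factors are usually stored as one matrix per subject. Expression levels of many genes in several tissues have this form, and so do EEG voltages at several electrodes over time. The standard model takes $Y_1,\dots,Y_n$ to be independent $p\times q$ matrices with
\begin{equation}\label{model}
Y_i=\Sigma^{1/2}Z_i\Psi^{1/2},
\end{equation}
where $Z_i$ has independent $N(0,1)$ entries \cite{Dawid}. Equivalently, $\operatorname{vec}(Y_i)\sim N(0,\Psi\otimes\Sigma)$. The pairs $(\Sigma,\Psi)$ and $(c\Sigma,\Psi/c)$ give the same distribution, and we remove this ambiguity by requiring $\det\Psi=1$. Other conventions change the two factors only by scalars.

If $\Psi$ were known, the columns of the matrices $Y_i\Psi^{-1/2}$ would be $nq$ independent $N(0,\Sigma)$ vectors. If $\Sigma$ were known, we would likewise have $np$ independent $N(0,\Psi)$ vectors. Since neither is known, the theory for vector data has been rebuilt for model \eqref{model} one procedure at a time. Penalized estimators of $\Sigma^{-1}$ and $\Psi^{-1}$ are analyzed in \cite{LT,Lyu,SK,THZ,YL,Zhou}, and tests for the edges of the associated graphs in \cite{CL,XL}. These analyses rely on sparsity and on control of the eigenvalues. For the maximum likelihood estimator (MLE), usually computed by the flip-flop algorithm \cite{Dut}, error bounds free of both requirements were obtained in \cite{FORW} and \cite{HC}.

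The sharpest of these results agree with their i.i.d.\ counterparts at sample sizes $nq$ and $np$. Sun and Khare \cite{SK} use this count to argue that consistent estimation should be possible without sparsity as soon as
\begin{equation}\label{growth}
\max(p/q,\,q/p)=o(n).
\end{equation}
Assuming bounded eigenvalues, they confirm this in spectral norm for heuristic estimators based on \cite{SVV}. On the other hand, Efron \cite{Efron} showed that correlation can greatly reduce the effective sample size of ordinary sample correlations. One may therefore ask whether the count describes only certain estimators and losses, or whether it describes the data themselves.

The {\bf key contribution of this paper} is to show that it describes the data. Under \eqref{growth}, we transform $Y_1,\dots,Y_n$ into two independent i.i.d.\ samples, from $N(0,\Sigma)$ and $N(0,\Psi)$, of sizes $(1-o(1))nq$ and $(1-o(1))np$. The total variation error tends to zero uniformly in $(\Sigma,\Psi)$ (Theorem \ref{main}). In the language of Le Cam \cite{LeCam}, the matrix normal experiment has vanishing deficiency with respect to a pair of i.i.d.\ experiments. For square matrices with $p\ge\log n$, each sample has at least $(n-C)p$ vectors, where $C$ is a universal constant. The error then tends to zero however slowly $n$ grows relative to $p$.

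Accurate estimation of $\Psi$ is not enough for such a statement. The error made in whitening the columns is small in spectral norm, but it is spread over $p^2$ coordinates, and total variation is sensitive to all of them. Instead of trying to remove this error, we add a second, artificial error. Its eigenvalues are chosen by free deconvolution, so that the two errors together have the same effect as discarding a few observations from an i.i.d.\ sample.

As {\bf a second contribution}, we show that no method achieves the same conclusion when \eqref{growth} fails (Theorem \ref{lower}). When \eqref{growth} holds and $\max(p,q)$ exceeds a constant multiple of $n$, the fraction of observations that our method loses, of order $\max(p/q,q/p)/n$, cannot be reduced for both samples by more than a constant factor.

Section \ref{sec:main} describes the reduction and proves Theorem \ref{main}. Section \ref{sec:compare} gives consequences and compares the argument with earlier ones. Section \ref{sec:lower} states the lower bound, which is proved in the Appendix.

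\section{Reduction to independent samples}\label{sec:main}

The data follow \eqref{model}, where $p,q\ge2$, the matrices $\Sigma$ and $\Psi$ are positive definite, and $\det\Psi=1$. The dimensions may depend on $n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\tau$ for the trace divided by the dimension, and $\TV$ for total variation distance. The letters $c$ and $C$ denote positive universal constants whose values may change. Put
\[
d=p+q+\log n,\qquad \eps=\frac{d^2}{npq}.
\]
We need one assumption.

\medskip\noindent\textit{Assumption} 1. $\eps\le\eps_0$, where $\eps_0$ is a small universal constant.

\smallskip\noindent
As $n\to\infty$, we have $\eps\to0$ if and only if \eqref{growth} holds. This is equivalent to Assumption H2 of \cite{SK}, and is implied by their Assumption 1. Nothing is assumed about the entries or eigenvalues of $\Sigma$ and $\Psi$. For later use, note that $e^{-d}\le1/n\le\eps$ and that $d/(nq)$ and $d/(np)$ are at most $\eps$.

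\begin{theorem}\label{main}
(Reduction to two independent samples) There are universal constants $\eps_0,C_0,C$ with the following property. Under Assumption 1, let
\[
m_1=nq-\lceil C_0\eps\,nq\rceil,\qquad m_2=np-\lceil C_0\eps\,np\rceil .
\]
There is a randomized map, depending only on $(n,p,q)$, that sends $(Y_1,\dots,Y_n)$ to a collection $X$ of $m_1$ vectors in $\mathbb R^p$ and a collection $X'$ of $m_2$ vectors in $\mathbb R^q$, such that
\[
\sup_{\Sigma\succ0,\ \Psi\succ0,\ \det\Psi=1}
\TV\Big(\Law(X,X'),\ N(0,\Sigma)^{\otimes m_1}\otimes N(0,\Psi)^{\otimes m_2}\Big)
\le \delta_n:=C\sqrt{\eps}\,\log(1/\eps).
\]
\end{theorem}

\subsection{The procedure}\label{sec:proc}

Let $\W_p(N)$ be the Wishart law with $N$ degrees of freedom and scale $I_p$. For $N=m+r$, a \emph{beta matrix} $J$ is a matrix with the $\mathrm{Beta}_p(m/2,r/2)$ law. It is orthogonally invariant, and if $W\sim\W_p(N)$ is independent of $J$, then
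\begin{equation}\label{beta}
W^{1/2}JW^{1/2}\sim\W_p(m);
\end{equation}
see \cite[Section 3.3]{Muir}. For a compactly supported probability measure $\mu$ on $(0,\infty)$, let $\psi(u)=\int ux/(1-ux)\,d\mu(x)$. The $S$-transform $\mathcal S_\mu(w)=(1+w)\psi^{-1}(w)/w$, defined near $w=0$, determines $\mu$. It is multiplicative under free multiplicative convolution \cite{Voi}. The $S$-transform of a matrix is that of its empirical eigenvalue distribution.

The \emph{row step} uses $N=nq$, $m=m_1$ and $r=N-m$.
\begin{enumerate}
\item Compute the MLE $(\hat\Sigma,\hat\Psi)$ with $\det\hat\Psi=1$, and put $S=S(Y)=\sum_iY_i\hat\Psi^{-1}Y_i^\top=N\hat\Sigma$.
\item Simulate standard Gaussian data $Z^*=(Z_1^*,\dots,Z_n^*)$ and compute $A^*=A(Z^*)$, where
\begin{equation}\label{Adef}
A(Z)=W^{-1/2}S(Z)W^{-1/2},\qquad W=\textstyle\sum_iZ_iZ_i^\top .
\end{equation}
\item If $p\ge\log(1/\eps)$, find the probability measure $\kappa$ on $(0,\infty)$ with
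\begin{equation}\label{deconv}
\mathcal S_\kappa(w)\,\mathcal S_{A^*}(w)=\frac{N+pw}{m+pw},
\end{equation}
and let $K$ be the diagonal matrix of its $(i-\frac12)/p$ quantiles, $1\le i\le p$. If $p<\log(1/\eps)$, let $K=J/\tau(A^*)$ for an independent beta matrix $J$.
\item Put $\tilde S=S^{1/2}UKU^\top S^{1/2}$, where $U$ is an independent Haar orthogonal matrix.
\end{enumerate}
The right side of \eqref{deconv} is the $S$-transform of Wachter's law \cite{Wach}, which approximates the spectrum of $J$. Steps 2 and 3 do not involve the data.

The \emph{column step} applies the row step to $Y_1^\top,\dots,Y_n^\top$, with $m_2$ in place of $m_1$ and with fresh randomness. It multiplies the result by the scalar that makes its determinant equal to $\det W^*$, where $W^*\sim\W_q(m_2)$ is independent. Call the outcome $\check S$. If a step is undefined, its outcome is set to zero. Finally, $X$ and $X'$ consist of the columns of $\tilde S^{1/2}V_1$ and $\check S^{1/2}V_2$. Here $V_1$ and $V_2$ are independent, uniformly distributed $p\times m_1$ and $q\times m_2$ matrices with orthonormal rows.

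\subsection{Absorbing rotationally invariant noise}

For a positive definite $p\times p$ matrix $D$, let $Q_D$ be the law of $W^{1/2}UDU^\top W^{1/2}$, with $W\sim\W_p(N)$ and $U$ Haar and independent. This is also the law of $\Xi\Xi^\top$, where, given $U$, the $N$ columns of $\Xi$ are i.i.d.\ $N(0,UDU^\top)$. Indeed, both laws are orthogonally invariant and give the same eigenvalue distribution. The law $Q_D$ depends only on the spectrum of $D$, and we may take $U$ in $SO(p)$.

Let $M_j(\cdot)$ be the $j$th moment of a compactly supported probability measure, and put $M_j(a)=\tau(a^j)$ for a symmetric $p\times p$ matrix $a$. We compare matrices or measures through
\[
\Delta_R(a,b)=p\sum_{j\ge1}R^{-j}\,|M_j(a)-M_j(b)| ,
\]
which decreases in $R$. Because of the factor $p$, a bound $\Delta_R\le C$ means that moments agree to order $1/p$.

We use two standard facts. The singular values of a $p\times N$ standard Gaussian matrix, $p\le N$, lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite{Ver}. The group $SO(p)$ with the Frobenius metric has Ricci curvature $(p-2)/4$. By the Bakry--\'Emery criterion, for $p\ge4$ a density $e^{f}$ on it with $\|\operatorname{Hess}f\|\le p/16$ satisfies the Poincar\'e inequality with constant $16/p$ \cite[Section 4.4]{AGZ}.

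The first lemma is a quantitative stability result for the Schwinger--Dyson equations. The contraction argument follows the one used for uniqueness in \cite{CGM}.

\begin{lemma}\label{loop}
Let $p\ge4$ and $R\ge17$, and let $a,a',h$ be symmetric $p\times p$ matrices of norm at most $1$. Put $x=UaU^\top$. Let $\langle\cdot\rangle_a$ denote expectation under the density on $SO(p)$ proportional to $\exp\{p\theta\tr(xh)\}$, where $|\theta|\le(4R)^{-2}$.
\begin{itemize}
\item[(i)] $\|\langle x\rangle_a-\langle x\rangle_{a'}\|\le CR\,\{1+\Delta_R(a,a')\}/p$.
\item[(ii)] Let $\theta=0$, and let $\varphi$ be the joint law of two free variables with distributions $\nu,\nu'$ on $[-1,1]$. For every word $F$ of length $\ell$ in $x$ and $h$,
\[
\E|\tau(F)-\varphi(F)|\le CR^\ell\{1+\Delta_R(a,\nu)+\Delta_R(h,\nu')\}/p .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The exponent has Hessian of norm at most $4p|\theta|\le p/16$. For a word $F$ of length at most $\ell$, the function $\tau(F)$ is $2\ell/\sqrt p$-Lipschitz in $U$. Hence
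\begin{equation}\label{sd}
\langle|\tau(F)-\langle\tau(F)\rangle|\rangle\le8\ell/p .
\end{equation}
Let $\partial_{ij}$ be the derivative along $U\mapsto e^{sE}U$, where $E=e_ie_j^\top-e_je_i^\top$. Then $\partial_{ij}x=[E,x]$ and $\partial_{ij}\tr(xh)=-2[x,h]_{ij}$. For any matrices $B_1,B_2$,
\[
\textstyle\sum_j(B_1EB_2)_{jl}=\{B_1^\top B_2-\tr(B_1)B_2\}_{il}.
\]
Invariance of Haar measure gives $\sum_j\langle\partial_{ij}F_{jl}+p\theta F_{jl}\,\partial_{ij}\tr(xh)\rangle=0$, that is,
\[
\Big\langle\sum_{F=F_1xF_2}\{\tau(F_1)\,xF_2-\tau(F_1x)F_2\}+2\theta[x,h]F\Big\rangle
=\frac1p\Big\langle\sum_{F=F_1xF_2}(F_1^\top x-xF_1^\top)F_2\Big\rangle .
\]
The sums run over the occurrences of $x$ in $F$. The right side has norm at most $2\ell/p$. Suppose that $F$ begins with $x$, so that one term on the left is $F$ itself. Using \eqref{sd} to factor the other terms, we obtain
\begin{equation}\label{rec}
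\langle F\rangle=\sum\pm\langle\tau(F')\rangle\langle F''\rangle-2\theta\langle[x,h]F\rangle+\mathcal E,\qquad\|\mathcal E\|\le C\ell^2/p .
\end{equation}
Here the sum is over certain splittings $F=F'F''$ with $F'$ nonempty. Each splitting occurs at most twice, and the splittings and signs depend only on the word.

(i) Let $u_\ell\le2$ be the maximum of $\|\langle F\rangle_a-\langle F\rangle_{a'}\|$ over words of length at most $\ell$, so that $u_0=0$. Let $v_j=R^j\Delta_R(a,a')/p$. For a word of length $j$, the two expectations of its normalized trace differ by at most $u_{j-1}+v_j$. Indeed, either the word is $x^j$, or it can be rotated to begin with the deterministic matrix $h$. If $F$ begins with $h$, its contribution to $u_\ell$ is at most $u_{\ell-1}$. Otherwise we use \eqref{rec}. In both cases,
\[
u_\ell\le4\sum_{j<\ell}u_j+2\sum_{j\le\ell}v_j+4|\theta|u_{\ell+2}+C\ell^2/p .
\]
So the finite number $u^*=\sup_\ell R^{-\ell}u_\ell$ satisfies
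\[
u^*\le\Big(\frac4{R-1}+4|\theta|R^2\Big)u^*+\frac Cp\{1+\Delta_R(a,a')\}.
\]
The coefficient of $u^*$ is at most $1/2$, which proves (i).

(ii) Rotate a word containing both letters so that it begins with $x$ and ends with $h$, and take the normalized trace of \eqref{rec}. Now $F''$ is also nonempty. The functional $\varphi$ satisfies the resulting identity without error, since it is a limit of such matrix models as the dimension grows \cite{CS}. Let $u_\ell$ now be the maximum of $|\E\tau(F)-\varphi(F)|$ over words of length at most $\ell$. Then
\[
u_\ell\le4\sum_{j<\ell}u_j+R^\ell\{\Delta_R(a,\nu)+\Delta_R(h,\nu')\}/p+C\ell^2/p ,
\]
where the middle term accounts for words in one letter. The same argument and \eqref{sd} give (ii).
\end{proof}

The next lemma turns agreement of moments into closeness in total variation.

\begin{lemma}\label{smooth}
For every $R\ge17$ there are $c_R,C_R>0$ such that the following holds. If $4\le p\le N$, $\|a\|,\|a'\|\le1$ and $0<\rho\le c_R\sqrt{p/N}$, then
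\[
\TV(Q_{I+\rho a},Q_{I+\rho a'})\le C_R\,\rho\sqrt{N/p}\,\{1+\Delta_R(a,a')\}.
\]
\end{lemma}

\begin{proof}
Write $(I+\rho a)^{-1}=I-2\rho b$, and define $b'$ from $a'$ in the same way. Then $\|b\|\le1$ and $b^j=2^{-j}\sum_k\binom{-j}{k}\rho^ka^{j+k}$. Since $\rho\le1/(2R)$ for small $c_R$,
\[
\Delta_R(b,b')\le p\sum_{\ell\ge1}\frac1{2R}\Big(\frac1{2R}+\rho\Big)^{\ell-1}|M_\ell(a)-M_\ell(a')|\le\Delta_R(a,a')=:\Delta .
\]
It suffices to compare the densities $f,f'$ of the corresponding $p\times N$ matrices $\Xi$. We have
\[
f(\Xi)\propto e^{-\|\Xi\|_F^2/2}\,\E_U\exp\{\rho\tr(UbU^\top\Xi\Xi^\top)\}.
\]
Put $h=(\Xi\Xi^\top-NI)/(C_1\sqrt{Np})$ and $\theta=C_1\rho\sqrt{N/p}$. Choose the universal constant $C_1$ so that $\|h\|\le1$ with $f$-probability at least $1-2e^{-p}$. In the notation of Lemma \ref{loop},
\[
\nabla\log(f/f')=2\rho\,(\langle x\rangle_b-\langle x\rangle_{b'})\,\Xi .
\]
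If $\|h\|\le1$ and $c_R$ is small, Lemma \ref{loop}(i) bounds the Frobenius norm of this gradient by $C_R\,\rho(1+\Delta)\|\Xi\|_F/p$. In all cases it is at most $4\rho\|\Xi\|_F$.

Under $f'$ we can write $\Xi=U(I+\rho a')^{1/2}U^\top Z$, with $Z$ standard Gaussian. The derivative of $\Xi$ in $Z$ has norm at most $2$, and its derivative in $U$ has norm at most $2\rho\|Z\|\le4\rho\|\Xi\|$. The Poincar\'e inequality for the pair $(U,Z)$, together with $\rho^2/p\le1/N$, gives
\[
\Var_{f'}g\le C\,\E_{f'}\big[(1+\|\Xi\|^2/N)\|\nabla g\|_F^2\big]
\]
for smooth $g$. Take $g=\sqrt{f/f'}$, whose variance is $1-(\int\sqrt{ff'})^2\ge\TV(f,f')^2$. Splitting according to whether $\|h\|\le1$, and applying the Cauchy--Schwarz inequality on the exceptional event, we get
\[
\TV(f,f')^2\le C\,\E_f\big[(1+\|\Xi\|^2/N)\|\nabla\log(f/f')\|_F^2\big]
\le C_R\,\rho^2\big\{(1+\Delta)^2N/p+Np\,e^{-p/2}\big\}.
\]
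Since $p\,e^{-p/2}\le C/p$, the lemma follows.
\end{proof}

We next show that \eqref{deconv} can be solved. The measures involved are concentrated near a point, so we rescale. Fix a small $\sigma>0$. For a probability measure $\nu$ on $[-3,3]$, put $G(z)=\int(z-y)^{-1}d\nu(y)$ and $H(z)=zG(z)-1$. Define $t_\nu$ near $0$ by
\[
t_\nu(G+\sigma H)=H/G .
\]
Let $y\sim\nu$. For the law of $1+\sigma y$, we have $\psi(1/(1+\sigma z))=(G+\sigma H)/\sigma$ and $1+\psi(1/(1+\sigma z))=(1+\sigma z)G/\sigma$. Consequently,
\begin{equation}\label{Str}
\mathcal S_{\Law(1+\sigma y)}(w)=1/\{1+\sigma t_\nu(\sigma w)\}.
\end{equation}
Part (ii) below is a form of an observation of Bercovici and Voiculescu \cite{BV}, that small analytic perturbations of the $R$-transform of the semicircle law are again $R$-transforms.

\begin{lemma}\label{pos}
There is a universal $c_1>0$ such that the following holds for $\sigma\le c_1$.
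\begin{itemize}
\item[(i)] If $\nu$ is supported in $[-\eta,\eta]$ with $\eta\le c_1$, then $t_\nu$ is analytic and bounded by $C\eta$ on $|\zeta|\le3$.
\item[(ii)] If $t$ is analytic on $|\zeta|\le3$, real on the real axis, and $|t(\zeta)-\zeta|\le c_1$ there, then $t=t_\nu$ for a probability measure $\nu$ on $[-3,3]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $s=1/z$ and $|s|\le4$, we have $G+\sigma H=s\int(1+\sigma y)(1-sy)^{-1}d\nu=s\{1+O(\eta)\}$ and $H/G=O(\eta)$. By Rouch\'e's theorem, the first function has an analytic inverse on $|\zeta|\le3$.

(ii) For $|g|\le2$, Rouch\'e's theorem gives a unique solution $\zeta(g)$ of $\zeta=g\{1+\sigma t(\zeta)\}$ in $|\zeta|<3$. Write $t(\zeta(g))=g+k(g)$. Then $k$ is analytic, real on the real axis, and bounded by $9c_1$. So $|k'|\le1/4$ on $|g|\le3/2$ if $c_1$ is small. On this disc, $\phi(g)=1/g+g+k(g)$ satisfies
\begin{equation}\label{imphi}
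\im\phi(g)=(1-|g|^{-2}+\vartheta)\im g,\qquad|\vartheta|\le1/4 .
\end{equation}
Thus $\phi$ takes no value in the open upper half plane on the boundary of the half disc $\{|g|<3/2,\ \im g<0\}$. The number of solutions of $\phi(g)=z$ in the half disc is therefore constant for $\im z>0$. It equals one for large imaginary $z$, where the solution is asymptotic to $1/z$. The solution $G(z)$ is analytic with negative imaginary part, and so it is the Cauchy transform of a probability measure $\nu$.

If $|z|\ge3$, then $|G|+1/|G|\ge3-9c_1>5/2$, which forces $|G|<1/2$. Then \eqref{imphi} gives $|\im G|\le\im z$, so $\nu$ has no mass outside $[-3,3]$. Finally, $H/G=z-1/G=t(\zeta(G))$ and $\zeta(G)=G+\sigma H$. Hence $t_\nu=t$.
\end{proof}

From now on, let $N=m+r$ with $p/r$ and $r/N$ below a small universal constant, and put
\[
\alpha=\frac mN,\qquad\sigma^2=\frac{pr}{mN},\qquad\beta=\frac{\sigma m}r\le\sqrt{\frac pr}.
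\]
By Lemma \ref{pos}(ii), there is a probability measure $\omega$ on $[-3,3]$ with $t_\omega(\zeta)=\zeta/(1+\beta\zeta)$. By \eqref{Str}, the image of $\omega$ under $y\mapsto\alpha(1+\sigma y)$ has $S$-transform $(N+pw)/(m+pw)$.

\begin{lemma}\label{jac}
Write a beta matrix as $J=\alpha(I+\sigma y)$. There are universal constants $B\ge5$ and $R$ such that $\Pb(\|y\|>B)\le Ce^{-p}$ and $\E[\Delta_R(y,\omega);\|y\|\le B]\le C$.
\end{lemma}

\begin{proof}
We have $I-J=(r/N)(I-\beta y)$. This matrix has the law of $V^\top V$, where $V$ is an $r\times p$ corner of a Haar matrix in $SO(N)$. For a unit vector $v$, the variable $v^\top(I-J)v$ is $\mathrm{Beta}(r/2,m/2)$. By chi-square tail bounds, it lies within $C(\sqrt{rs}+s)/N$ of $r/N$ with probability at least $1-Ce^{-s}$. A $1/4$-net of size $9^p$ gives $\Pb\{\|y\|>C(1+s/p)\}\le Ce^{-s}$. This proves the first claim, and shows that $\E\|y\|^k\le C^k$ for $k\le2p+2$.

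The gradient of $\tr y^j$ in $V$ is $-2jVy^{j-1}/(\alpha\sigma)$, and $\|V\|_F^2\le(pr/N)(1+\|y\|)$. The Poincar\'e inequality on $SO(N)$ therefore gives
\begin{equation}\label{varJ}
\Var(\tr y^j)\le Cj^2\,\E(1+\|y\|)^{2j}\le C^j,\qquad1\le j\le p+1 .
\end{equation}
The eigenvalues $x_i$ of $J$ have density proportional to $\prod_ix_i^{(m-p-1)/2}(1-x_i)^{(r-p-1)/2}\prod_{i<k}|x_i-x_k|$. For a polynomial $g$, integration by parts with the vector field $x_i(1-x_i)g(x_i)$ yields
\[
\E\sum_i(Nx_i-m)g(x_i)=\E\sum_{i,k}x_i(1-x_k)\frac{g(x_i)-g(x_k)}{x_i-x_k}+\E\sum_ix_i(1-x_i)g'(x_i),
\]
where the quotient is $g'(x_i)$ when $i=k$. Take $g(\alpha(1+\sigma u))=u^j$ and write $M_k=M_k(y)$. For $j\ge0$ this becomes
\[
\E M_{j+1}=\sum_{k+l=j-1}\E(M_k+\sigma M_{k+1})(M_l-\beta M_{l+1})+\frac jp\,\E\,\tau\{(I+\sigma y)(I-\beta y)y^{j-1}\}.
\]
The definition of $\omega$ is equivalent to $H=(G+\sigma H)(G-\beta H)$. Comparing coefficients shows that the moments of $\omega$ satisfy the same recursion without the last term. By \eqref{varJ}, the errors $u_j=|\E M_j-M_j(\omega)|$ obey
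\[
u_{j+1}\le\sum_{k\le j}C^{j+1-k}u_k+C^{j}/p,\qquad j\le p .
\]
Induction and \eqref{varJ} give $p\,\E|M_j-M_j(\omega)|\le C^j$ for $j\le p$. For $j>p$ and $\|y\|\le B$, we have $p|M_j-M_j(\omega)|\le2jB^j$. Summing over $j$ with a large $R$ finishes the proof.
\end{proof}

We can now show that a small invariant noise is absorbed, provided that its moments are known to order $1/p$.

\begin{proposition}\label{absorb}
There is a universal $c_0\in(0,1)$ with the following property. Let $4\le p\le c_0r$ and $r\le c_0N$. Let $A=\lambda(I+\sigma a)$ and $A^*=\lambda(I+\sigma a^*)$ be fixed symmetric matrices with $\lambda>0$ and $\|a\|,\|a^*\|\le c_0$. Then \eqref{deconv} has a solution $\kappa$. If $K$ is its quantile matrix, $S\sim Q_A$, and $U$ is Haar and independent, then
\[
\TV\big(\Law(S^{1/2}UKU^\top S^{1/2}),\,\W_p(m)\big)\le C\sqrt{r/N}\,\{1+\Delta_2(a,a^*)\}+Ce^{-p}.
\]
\end{proposition}

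\begin{proof}
Changing $\lambda$ rescales $S$ and $K$ reciprocally, so we may take $\lambda=1$. Let $\nu$ be the eigenvalue distribution of $a^*$. By Lemma \ref{pos}(i), the function
\[
t=(t_\omega-t_\nu)/(1+\sigma t_\nu)
\]
satisfies the hypothesis of Lemma \ref{pos}(ii) when $c_0$ is small. So $t=t_{\nu'}$ for a probability measure $\nu'$ on $[-3,3]$, and $(1+\sigma t_\nu)(1+\sigma t_{\nu'})=1+\sigma t_\omega$. By \eqref{Str}, the image of $\nu'$ under $y\mapsto\alpha(1+\sigma y)$ solves \eqref{deconv}. Thus $K=\alpha(I+\sigma k)$, where $k$ is the quantile matrix of $\nu'$. Since $y^j$ has total variation at most $2\cdot3^j$ on $[-3,3]$, we have $p|M_j(k)-M_j(\nu')|\le2\cdot3^j$.

The law of $S^{1/2}UKU^\top S^{1/2}$ does not change if $S^{1/2}$ is replaced by another square root. Using the root $W^{1/2}U'A^{1/2}$, with $U'$ Haar, we see that this law is $\E\,Q_{\alpha(I+\sigma y')}$. Here $y'$ is a random symmetric matrix with the eigenvalues of
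\[
k+x+\sigma kx,\qquad x=UaU^\top ,
\]
so $\|y'\|\le5$. If $x$ and $k$ are replaced by free variables with laws $\nu$ and $\nu'$, the $j$th moment of this expression becomes $M_j(\omega)$, by multiplicativity of the $S$-transform. Expand the $j$th power into $3^j$ words of length at most $2j$, and apply Lemma \ref{loop}(ii) with $h=k/3$. For a large universal $R$ this gives
\[
\E\,\Delta_R(y',\omega)\le C\{1+\Delta_2(a,a^*)\}.
\]
By \eqref{beta}, $\W_p(m)=\E\,Q_{\alpha(I+\sigma y)}$, with $y$ as in Lemma \ref{jac}. Take $R\ge17$ large enough for that lemma too, and let $y$ be independent of $y'$. On the event $\|y\|\le B$, apply Lemma \ref{smooth} to $y/B$ and $y'/B$ with $\rho=B\sigma$. This is allowed for small $c_0$, because $\rho\sqrt{N/p}=B\sqrt{r/m}$. The result follows from convexity of total variation and $\Delta_R(y,y')\le\Delta_R(y,\omega)+\Delta_R(y',\omega)$.
\end{proof}

\subsection{The noise in the maximum likelihood estimator}

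In this subsection the data are $Z=(Z_1,\dots,Z_n)$, and Lipschitz constants refer to Frobenius norms. A set of data is \emph{invariant} if it is preserved by the maps $Z_i\mapsto U_1Z_iU_2$ with $U_1,U_2$ orthogonal. The device of analyzing a constrained solution and localizing it by equivariant concentration is taken from He and Cheng \cite{HC}. What we need beyond their results is that the matrix $A(Z)$ in \eqref{Adef} has a Lipschitz constant smaller than that of $\hat\Sigma$ by a factor of order $\sqrt\eps$.

\begin{lemma}\label{conc}
Let $\G$ be an invariant set of probability at least $1/2$. Let $M$ be an $\ell$-Lipschitz map from $\G$ to the symmetric $p\times p$ matrices, with $M(UZ)=UM(Z)U^\top$ for orthogonal $U$. Let $\lambda$ be a conditional median of $M_{11}$ given $\G$. Then for $s\ge0$,
\[
\Pb\{Z\in\G,\ \|M-\lambda I\|>C\ell\sqrt{p+s}\}\le e^{-s}.
\]
\end{lemma}

\begin{proof}
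For every unit vector $v$, the number $\lambda$ is a conditional median of $v^\top Mv$. The two subsets of $\G$ on which $v^\top Mv\le\lambda$ and $v^\top Mv\ge\lambda$ each have probability at least $1/4$. Gaussian concentration gives $\Pb\{Z\in\G,\ |v^\top Mv-\lambda|>\ell u\}\le8e^{-u^2/4}$. Take a union bound over a $1/4$-net of size $9^p$.
\end{proof}

\begin{proposition}\label{mle}
Under Assumption 1, there is an invariant set $\G$ with $\Pb(\G)\ge1-Ce^{-d}$ on which the MLE exists and is unique, $\|A(Z)-I\|\le C\sqrt\eps$, and $A$ is $C\sqrt{\eps/(nq)}$-Lipschitz.
\end{proposition}

\begin{proof}
Put $\Phi_1(b)=(nq)^{-1}\sum_iZ_ibZ_i^\top$ and $\Phi_2(a)=(np)^{-1}\sum_iZ_i^\top aZ_i$. We use Pisier's bound \cite{Pis} in the form of \cite[Theorem C.1]{FORW}. It states that for $n$ independent standard Gaussian $k\times k$ matrices $G_i$ and $s\ge2$, with probability at least $1-s^{-ck}$,
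\[
\Big\|\sum_iG_ibG_i^\top\Big\|_F\le Cs^2k\sqrt n\,\|b\|_F\qquad\text{for all traceless }b .
\]
Apply this with $k=\lceil d\rceil$ and a large constant $s$, regarding $Z_i$ or $Z_i^\top$ as a corner of $G_i$. With the bound on Gaussian singular values, we find that the following conditions define an invariant set $\G_0$ of probability at least $1-Ce^{-d}$. First, $\|\Phi_1(I)-I\|\le1/8$ and $\|\Phi_2(I)-I\|\le1/8$. Second, for all traceless $a$ and $b$,
\begin{equation}\label{exp}
\sqrt{nq}\,\|\Phi_1(b)\|_F\le C\sqrt\eps\sqrt{np}\,\|b\|_F,\qquad
\sqrt{np}\,\|\Phi_2(a)\|_F\le C\sqrt\eps\sqrt{nq}\,\|a\|_F .
\end{equation}
For $Z,Z'\in\G_0$ and any symmetric $b$, the first condition gives
\begin{equation}\label{lipPhi}
\|\Phi_1^Z(b)-\Phi_1^{Z'}(b)\|_F\le C\|b\|\,\|Z-Z'\|_F/\sqrt{nq},
\end{equation}
and the same holds for $\Phi_2$ with $np$ in place of $nq$.

Let $\Pi$ be the Frobenius projection onto the convex set of traceless symmetric matrices of norm at most $1/8$. Let $\mathcal N(M)=M^{-1}/\tau(M^{-1})-I$, which is $C$-Lipschitz on $\|M-I\|\le1/2$. On pairs of such traceless matrices, consider the map
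\[
(a,b)\longmapsto\big(\Pi\mathcal N(\Phi_1(I+b)),\ \Pi\mathcal N(\Phi_2(I+a))\big).
\]
The arguments of $\mathcal N$ lie between $(7/8)^2I$ and $(9/8)^2I$, because $\Phi_1$ and $\Phi_2$ preserve the Loewner order. By \eqref{exp}, the map is a contraction, with constant $C\sqrt\eps\le1/2$, in the norm $(nq\|a\|_F^2+np\|b\|_F^2)^{1/2}$. Let $(a,b)$ be its unique fixed point. It is equivariant. By \eqref{lipPhi}, $a$ is $C/\sqrt{nq}$-Lipschitz and $b$ is $C/\sqrt{np}$-Lipschitz on $\G_0$.

A traceless matrix $M$ satisfies $\|M\|\le2\|M-\lambda I\|$ for every $\lambda$. So Lemma \ref{conc} and its transpose, with $s=d$, show that $\|a\|,\|b\|\le C\sqrt\eps$ on an invariant set $\G\subset\G_0$ of probability at least $1-Ce^{-d}$. On $\G$ the projections are inactive, and hence
\[
(I+a)^{-1}\propto\Phi_1(I+b),\qquad(I+b)^{-1}\propto\Phi_2(I+a).
\]
After rescaling, these are the likelihood equations. The negative log-likelihood is geodesically convex \cite{Wie}. Therefore this solution is a global maximizer, and the maximizers form a connected set. Any nearby solution is also a fixed point of the contraction, so the maximizer is unique.

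Thus $\hat\Psi^{-1}=\varkappa(I+b)$ with $\varkappa=\det(I+b)^{-1/q}$, and
\[
A=\varkappa\,\big\{I+\Phi_1(I)^{-1/2}\Phi_1(b)\Phi_1(I)^{-1/2}\big\}.
\]
Since $\|\Phi_1(b)\|\le C\sqrt\eps$ and $|\varkappa-1|\le C\sqrt\eps$, we have $\|A-I\|\le C\sqrt\eps$. We bound the Lipschitz constants of the three varying factors on $\G$.
\begin{itemize}
\item By \eqref{exp} and \eqref{lipPhi}, $Z\mapsto\Phi_1^Z(b(Z))$ is $C\sqrt{\eps/(nq)}$-Lipschitz.
\item The matrix $\Phi_1(I)^{-1/2}$ is $C/\sqrt{nq}$-Lipschitz, and it multiplies a matrix of norm at most $C\sqrt\eps$.
\item Along traceless directions, the gradient of $\log\varkappa$ in $b$ has norm at most $\|(I+b)^{-1}-I\|_F/q\le C\sqrt{\eps/q}$. So $\varkappa$ is $C\sqrt{\eps/(npq)}$-Lipschitz in $Z$, and it multiplies a matrix of Frobenius norm at most $2\sqrt p$.
\end{itemize}
Each contribution is at most $C\sqrt{\eps/(nq)}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

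\noindent\textit{Step 1: equivariance.} Since $\det\Psi=1$, we have $S(Y)=\Sigma^{1/2}S(Z)\Sigma^{1/2}$. The analogous identity for the transposed data holds up to a scalar, which the column step removes. The law of the output does not depend on the choice of square roots. Hence the law of $(\tilde S,\check S)$ under $(\Sigma,\Psi)$ is the image of its law under $(I,I)$ by the congruences with $\Sigma^{1/2}$ and $\Psi^{1/2}$. Also, the last operation in Section \ref{sec:proc} turns exact Wishart matrices into exact i.i.d.\ Gaussian samples. It therefore suffices to take $Y=Z$ and to show that
\begin{equation}\label{goal}
\TV\big(\Law(\tilde S,\check S),\ \W_p(m_1)\otimes\W_q(m_2)\big)\le C\sqrt\eps\log(1/\eps).
\end{equation}

\noindent\textit{Step 2: conditioning on the row space.} Let $\mathcal V$ be the row space of the $p\times N$ matrix $[Z_1,\dots,Z_n]$, where $N=nq$. Let the rows of $V$ be an orthonormal basis of it, chosen as a function of $\mathcal V$. Then $[Z_1,\dots,Z_n]=W^{1/2}UV$, where $W\sim\W_p(N)$, $U$ is Haar, and $W,U,\mathcal V$ are independent. Multiplying the data on the left by an invertible matrix changes neither $\hat\Psi$ nor the event that the MLE exists and is unique. So both are functions of $\mathcal V$. On this event,
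\[
S=W^{1/2}AW^{1/2},\qquad A=U\,V(I_n\otimes\hat\Psi^{-1})V^\top U^\top .
\]
The spectrum of $A$ is thus a function of $\mathcal V$, and conditionally on $\mathcal V$ we have exactly $S\sim Q_A$.

\smallskip\noindent\textit{Step 3: the row step.} We claim that
\begin{equation}\label{cond}
\E\,\TV\big(\Law(\tilde S\mid\mathcal V,Z^*),\ \W_p(m_1)\big)\le C\sqrt\eps\log(1/\eps).
\end{equation}
We bound the distance inside the expectation when $Z$ and $Z^*$ both lie in a good set, and bound it by $1$ otherwise. Apply Lemma \ref{conc} to $A$ on the set $\G$ of Proposition \ref{mle}, with $\ell=C\sqrt{\eps/N}$. The median $\lambda$ lies in $[1/2,2]$.

Suppose first that $p<\log(1/\eps)$. By \eqref{beta} and Pinsker's inequality, for $Z,Z^*\in\G$ the distance is at most
\[
\TV(Q_{A/\tau(A^*)},Q_I)\le C\sqrt N\,\|A/\tau(A^*)-I\|_F\le C\sqrt{Np}\,\big(\|A-\lambda I\|+\|A^*-\lambda I\|\big).
\]
By Lemma \ref{conc}, the expectation in \eqref{cond} is then at most
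\begin{equation}\label{naive}
Cp\sqrt\eps+Ce^{-d},
\end{equation}
which suffices.

Now suppose that $p\ge\log(1/\eps)\ge4$. We have $r\ge C_0d^2/p\ge C_0p$ and $\sigma^2\ge C_0\eps p/N$. Write $A=\lambda(I+\sigma a)$ and $A^*=\lambda(I+\sigma a^*)$. Lemma \ref{conc} with $s=p$ gives a set $\G'\subset\G$, of probability at least $1-Ce^{-p}$, on which
\[
\|a\|\le C\ell\sqrt p/\sigma\le C/\sqrt{C_0}.
\]
Fix $C_0\ge1/c_0$ so large that this bound is at most $c_0$. Then take $\eps_0$ so small that $r\le c_0N$. On $\G'$, the function $\tr a^j$ has Lipschitz constant at most $2j\sqrt p\,\ell/\sigma\le Cj$. Extend it to all data with the same constant and apply the Gaussian Poincar\'e inequality. This gives
\[
\E\big[|\tr a^j-\tr(a^*)^j|;\ Z,Z^*\in\G'\big]\le Cj,\qquad\text{so}\qquad\E\big[\Delta_2(a,a^*);\ Z,Z^*\in\G'\big]\le C .
\]
By Proposition \ref{absorb}, the expectation in \eqref{cond} is at most $C\sqrt{r/N}+Ce^{-p}\le C\sqrt\eps$.

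\smallskip\noindent\textit{Step 4: the column step.} By symmetry, before its determinant is adjusted, the outcome of the column step is within $C\sqrt\eps\log(1/\eps)$ of $\W_q(m_2)$. We check that the adjustment changes an exact Wishart matrix very little. Write $m=m_2$. A matrix with law $\W_q(m)$ equals $\xi\bar W$, where $\tr\bar W=1$ and $\xi\sim\chi^2_{qm}$ is independent of $\bar W$. Put $u=q^{-1}\log\det\bar W$. The adjusted matrix is $e^{u^*-u}\xi^*\bar W$, where $(\xi^*,u^*)$ is an independent copy of $(\xi,u)$. Since $\TV(\xi,e^s\xi)\le|s|\sqrt{qm}$, the distance from $\W_q(m)$ is at most $(2qm\Var u)^{1/2}$. The trigamma function satisfies $1/x\le\psi_1(x)\le1/(x-1)$ for $x>1$. Bartlett's decomposition therefore gives
\[
\Var u=\frac1{q^2}\sum_{j=1}^q\psi_1\Big(\frac{m-j+1}2\Big)-\psi_1\Big(\frac{qm}2\Big)\le\frac2{q(m-q-1)}-\frac2{qm}\le\frac C{m^2}.
\]
The adjustment costs at most $C\sqrt{q/m_2}\le C\sqrt\eps$. Hence $\check S$ is within $C\sqrt\eps\log(1/\eps)$ of $\W_q(m_2)$.

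\smallskip\noindent\textit{Step 5: independence.} The matrix with which the column step starts is a scalar multiple of $\hat\Psi$, and the scalar is removed at the end. So $\check S$ is a function of $\mathcal V$ and of randomness not used in the row step. By \eqref{cond}, $\Law(\tilde S,\check S)$ is within $C\sqrt\eps\log(1/\eps)$ of $\W_p(m_1)\otimes\Law(\check S)$. Together with Step 4, this proves \eqref{goal}. \qed

\section{Consequences and comparison with previous analyses}\label{sec:compare}

\subsection{Transfer of results for independent data}

\begin{corollary}\label{transfer}
Suppose that Assumption 1 holds, and consider any loss function with values in $[0,1]$.
\begin{itemize}
\item[(a)] Take any procedure based on two independent i.i.d.\ Gaussian samples of sizes $m_1$ and $m_2$. Applying it to $(X,X')$ changes its risk by at most $\delta_n$, at every $(\Sigma,\Psi)$.
\item[(b)] Suppose that the loss involves the parameter only through $\Sigma$. Let $\mathcal R(k)$ be the minimax risk over an arbitrary class of matrices $\Sigma$, given $k$ i.i.d.\ $N(0,\Sigma)$ vectors. Let $\mathcal R_{\rm mat}$ be the minimax risk in model \eqref{model}, with $\Sigma$ in the same class and $\Psi$ in any nonempty class with $\det\Psi=1$. Then
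\[
\mathcal R(nq)\le\mathcal R_{\rm mat}\le\mathcal R(m_1)+\delta_n .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) and the upper bound in (b) follow from Theorem \ref{main}. For the lower bound, fix one $\Psi$ in its class. The data are then equivalent to $nq$ i.i.d.\ $N(0,\Sigma)$ vectors.
\end{proof}

Under \eqref{growth}, therefore, complete ignorance of $\Psi$ costs a vanishing fraction of the sample and a vanishing amount of risk, for every bounded loss and every structural assumption on $\Sigma$. The transfer preserves constants and limit distributions as well as rates. We give two illustrations.

First, let $\hat\rho_{jk}$ be the partial correlations computed from $XX^\top$. For i.i.d.\ data with $(\Sigma^{-1})_{jk}=0$, the statistic $\sqrt{m_1-p+1}\,\hat\rho_{jk}/(1-\hat\rho_{jk}^2)^{1/2}$ has a $t$ distribution with $m_1-p+1$ degrees of freedom. So Bonferroni or Holm selection of edges at nominal level $\gamma$, as in \cite{DP}, has familywise error at most $\gamma+\delta_n$ for matrix-variate data. This needs no sparsity or eigenvalue condition on either factor.

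Second, suppose that $p,q\to\infty$, that the eigenvalues of both factors are bounded away from $0$ and $\infty$, and that $(p+s_1)\log p=o(nq)$ and $(q+s_2)\log q=o(np)$. Here $s_1$ and $s_2$ count the nonzero off-diagonal entries of $\Sigma^{-1}$ and $\Psi^{-1}$. These are Assumptions 1 and 2 of \cite{SK}, and they imply \eqref{growth}. By \cite[Theorem 1]{RBLZ}, the ordinary graphical lasso applied to $X$ and $X'$, tuned as in that theorem, has squared Frobenius errors
\[
O_P\{(p+s_1)\log p/(nq)\}\qquad\text{and}\qquad O_P\{(q+s_2)\log q/(np)\}.
\]
These are the rates considered in \cite{LT,SK}. They are not new, but here they follow from the theory for vector data, with no analysis of a nonconvex penalized objective.

\subsection{Relation to earlier arguments}

The closest results are the error bounds for the MLE in \cite{FORW,HC}, which also hold uniformly in $(\Sigma,\Psi)$. They show that the MLE is near the truth, but they do not identify its distribution. A direct conversion of such information into total variation gives \eqref{naive}. For square matrices that bound is useful only when $n\gg p^2$. Proposition \ref{absorb} removes the factor $p$. It does so because, once the noise is rotationally invariant and smaller than the sampling fluctuation, only its moments matter, and only to order $1/p$.

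Free deconvolution is an established method for estimating a spectrum \cite{ATV,RD}. Here it is used to simulate, which requires the deconvolution to be a probability measure and the approximation to hold in total variation. Simulation of one Gaussian experiment from another also appears in sample amplification \cite{AGHSV} and in average-case reductions \cite{BH}. The passage through Wishart sufficient statistics in Section \ref{sec:proc} is as in \cite{AGHSV}.

Theorem \ref{main} has limits. Its error bound does not tend to zero for fixed $n$. It does not cover $p\ge nq$ or $q\ge np$, where sparse estimators such as those of \cite{Zhou} can still be consistent. We also do not prove that matrix-variate data can be simulated from the two vector samples. This is why the lower bound in Corollary \ref{transfer}(b) concerns one factor at a time.

\section{Optimality of the growth condition and of the sample sizes}\label{sec:lower}

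We now show that no randomized map can do essentially better. By transposition, we may assume that $p\le q$ and consider only the sample for the smaller factor $\Sigma$.

\begin{theorem}\label{lower}
(Limits of any reduction) Let $2\le p\le q$. Suppose that a randomized map of $(Y_1,\dots,Y_n)$ produces $m$ vectors whose joint law is within total variation distance $\delta$ of $N(0,\Sigma)^{\otimes m}$, for all $\Sigma$ and $\Psi$ of determinant one.
\begin{itemize}
\item[(a)] There are universal constants $c,C>0$ such that, if $n,p\ge C$ and $\delta\le1/2$, then
\[
\frac m{nq}\le1-c\min\Big(1,\frac q{np}\Big)+\frac Cp .
\]
\item[(b)] If $n\to\infty$, $\delta\to0$ and $m/(nq)\to1$, then $q=o(np)$.
\end{itemize}
\end{theorem}

Theorem \ref{main} and part (b) show that \eqref{growth} is necessary and sufficient for obtaining $(1-o(1))nq$ and $(1-o(1))np$ independent vectors with vanishing error. If Assumption 1 holds and $q\ge C'n$ for a large constant $C'$, then $\eps$ is of order $q/(np)$, and part (a) gives $m\le(1-c'\eps)nq$. This matches Theorem \ref{main} up to the constant. In particular, for square matrices with $p\ge C'n$, the smallest possible loss is of order $p$ vectors, which is a constant number of whole matrices.

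The proof of Theorem \ref{lower} is in the Appendix.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix - Proof of Theorem \ref{lower}}

The argument is a localized version of the van Trees inequality \cite{GL}. Put $N=nq$. We may assume that $m\ge N/2$, and that $n$ and $q$ exceed a large constant. In (b), this is because we will argue along a subsequence on which $q/(np)$ is bounded away from zero.

\smallskip\noindent\textit{A submodel.} Let $p_1=\lceil p/100\rceil$, $p_2=p-p_1$ and $D=p_1p_2$. Let $q_1=\lfloor q/4\rfloor$ if $q<2np$ and $q_1=np$ otherwise, and let $q_2=q-q_1$. Consider
\[
Y_i=\begin{pmatrix}I_{p_1}&0\\ \Theta&I_{p_2}\end{pmatrix}Z_i\begin{pmatrix}I_{q_1}&T\\0&I_{q_2}\end{pmatrix}.
\]
Both covariance factors have determinant one. Give the entries of $\Theta$ and $T$ independent $N(0,\lambda_1^2)$ and $N(0,\lambda_2^2)$ priors. Estimate $\Theta$ by regressing the last $p_2$ coordinates of the $m$ output vectors on their first $p_1$ coordinates. The law of the error $e=\hat\Theta-\Theta$ is within $\delta$ of that of
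\[
e_0=G_0W_0^{-1/2},
\]
where $G_0$ is a $p_2\times p_1$ standard Gaussian matrix and $W_0\sim\W_{p_1}(m)$ is independent of it. We have $\E\|e_0\|_F^2=D/(m-p_1-1)$. The Gaussian Poincar\'e inequality gives $\Var(\tr W_0^{-1})\le4\E\tr W_0^{-3}\le Cp_1/m^3$, and hence
\[
\Var\|e_0\|_F^2=2p_2\,\E\tr W_0^{-2}+p_2^2\Var(\tr W_0^{-1})\le CD/m^2 .
\]
By Chebyshev's inequality,
\begin{equation}\label{radius}
\Pb(\|e_0\|_F\le\rho)\ge0.9,\qquad\rho=\sqrt{D/(m-p_1-1)}\,(1+C/\sqrt D).
\end{equation}

\noindent\textit{Removing the nuisance parameter.} Stack the $Y_i$ into an $np\times q$ matrix $[\Yb_1,\Yb_2]$, whose blocks have $q_1$ and $q_2$ columns. Define $[\Zb_1,\Zb_2]$ in the same way. The parameter $T$ acts by adding $\Yb_1T$ to $\Yb_2$. As $\lambda_2\to\infty$, the joint law of $\Theta$ and the data changes by $o(1)$ in total variation if the component of $\Yb_2$ in the column span of $\Yb_1$ is replaced by $\Yb_1T'$, with $T'$ an independent copy of $T$. So, at the price of an arbitrarily small increase in $\delta$, we may assume that $\hat\Theta$ is a randomized function of $\Yb_1$ and the residual of $\Yb_2$ on $\Yb_1$. These do not depend on $T$, and we set $T=0$.

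Let $P$ be the projection onto the column span of $\Zb_1$, and let $P^\perp=I-P$. Then $e$ is conditionally independent of $Z$ given $\mathcal F=\sigma(\Theta,\Zb_1,P^\perp\Zb_2)$. The score $s$ for $\Theta$ is the lower left $p_2\times p_1$ block of $W=\sum_iZ_iZ_i^\top$. Put $\bar s=\E(s\mid\mathcal F)$. For every bounded Lipschitz vector field $f$ on $\mathbb R^D$, integration by parts in $\Theta$ gives
\begin{equation}\label{vt}
\E\operatorname{div}f(e)=\E\langle f(e),\ \bar s-\Theta/\lambda_1^2\rangle .
\end{equation}
The prior contributes at most $\sqrt D\sup\|f\|_F/\lambda_1$. We make this negligible by taking $\lambda_1$ large, before choosing $\lambda_2$.

\smallskip\noindent\textit{The size of $\bar s$.} An entry of $s$ equals $\sum_{k=1}^qz_k^\top Mz_k$, where $z_k$ are the columns of $[\Zb_1,\Zb_2]$ and $M=I_n\otimes(e_ie_j^\top+e_je_i^\top)/2$ for some $i\ne j$. It has mean zero and variance $N$. For each of the last $q_2$ columns,
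\[
\E\Var(z_k^\top Mz_k\mid\mathcal F)=\E\big(4\|PMP^\perp\|_F^2+2\|PMP\|_F^2\big)\ge2\,\E\|PM\|_F^2=q_1/p ,
\]
because $\E P=\{q_1/(np)\}I$. These columns are conditionally independent. Therefore
\begin{equation}\label{info}
\E\|\bar s\|_F^2\le D\mathcal I,\qquad\mathcal I:=N-\frac{q_1q_2}p\le
\begin{cases}N-q^2/(10p),&q<2np,\\ N/2,&q\ge2np.\end{cases}
\end{equation}
We also need that
\begin{equation}\label{sconc}
\Var\|\bar s\|_F\le CN .
\end{equation}
Let $\tr_n$ denote the sum of the $n$ diagonal $p\times p$ blocks. Then $\bar s$ is a block of
\[
\bar W=\E(W\mid\mathcal F)=\tr_n\big(\Zb_1\Zb_1^\top+P^\perp\Zb_2\Zb_2^\top P^\perp+q_2P\big),
\]
and $\E\|\bar W\|^2\le\E\|W\|^2\le CN^2$. We use the inequalities $\|\tr_n(B_1B_2^\top)\|_F\le\|B_1\|_F\|\tr_n(B_2B_2^\top)\|^{1/2}$ and $\|\tr_nB_1\|_F\le\sqrt n\|B_1\|_F$. If $q\ge2np$, then $P=I$, and the derivative of $\bar s$ in $Z$ has norm at most $2\|\bar W\|^{1/2}$. If $q<2np$, let $\varsigma$ be the least singular value of $\Zb_1$. The derivative of $P$ has norm at most $2/\varsigma$, so that of $\bar s$ has norm at most
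\[
C\|\bar W\|^{1/2}(1+\|\Zb_2\|/\varsigma)+Cq\sqrt n/\varsigma .
\]
Since $q_1\le np/2$, the standard bounds $\E\varsigma^{-8}\le C(np)^{-4}$ and $\E\|\Zb_2\|^8\le C(np)^4$ apply. In both cases the squared norm of the derivative has mean at most $CN$, and \eqref{sconc} follows from the Gaussian Poincar\'e inequality.

\smallskip\noindent\textit{Proof of (a).} Let $\rho'=\rho(1+D^{-1/2})$. Let $\chi$ be the continuous function that equals $1$ on $[0,\rho]$, vanishes beyond $\rho'$, and is linear in between. Take $f(e)=\chi(\|e\|_F)e$ in \eqref{vt}. Then $\operatorname{div}f\ge D\chi-2\sqrt D$ and $\|f\|_F\le\rho'\chi$. By \eqref{info} and \eqref{sconc},
\[
\big(D-\rho'\sqrt{D\mathcal I}\big)\,\E\chi(\|e\|_F)\le3\sqrt D+C\rho'\sqrt N\le C\sqrt D .
\]
By \eqref{radius} and $\delta\le1/2$, we have $\E\chi(\|e\|_F)\ge1/4$. So $\rho'\sqrt{\mathcal I/D}\ge1-C/\sqrt D$. Since $\sqrt D$ is of order $p$ and $p$ is large, this gives
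\[
m\le\mathcal I\,(1+C/p)+p_1+1 .
\]
Now $p_1+1\le p/50\le\min(q^2/p,N)/50$, and (a) follows from \eqref{info}.

\smallskip\noindent\textit{Proof of (b).} Suppose that $q/(np)$ is bounded away from zero along a subsequence. If $p\to\infty$ along a further subsequence, (a) contradicts $m/N\to1$. Otherwise we may take $p$ to be constant. Then $\sqrt m\,e$ converges in law to a standard Gaussian vector $G_0$ in $\mathbb R^D$. Apply \eqref{vt} to $f(e)=f_0(\sqrt m\,e)$, where $f_0$ is smooth and compactly supported. The Cauchy--Schwarz inequality and \eqref{info} give
\[
\E\operatorname{div}f_0(G_0)\le\big\{D\,\E\|f_0(G_0)\|_F^2\big\}^{1/2}\liminf(\mathcal I/m)^{1/2}.
\]
Letting $f_0$ approach the identity map, we obtain $\liminf\mathcal I/m\ge1$. But \eqref{info} and $m/N\to1$ imply $\limsup\mathcal I/m<1$ along the subsequence. This contradiction proves (b). \qed

\end{document}
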